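# WHERE THE OSCILLATIONS DIMINISH: ADAPTIVE PILOT BANDWIDTHS FOR BOX-SPLINE HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-spline estimators of the asymptotic constant in MISE oscillate as functions of the pilot bandwidth $a=1/m$. We find the size of these oscillations and study the rule that increases $a$ until they stop shrinking by a fixed factor. The rule uses no variance estimate and no noise threshold. If its two parameters satisfy an explicit condition depending only on the kernel, it obeys an oracle inequality in mean square. When all pairs of observations and a kernel of sufficiently high order are used, it attains the optimal adaptive rate below the critical smoothness and is efficient above it, over Sobolev balls with $L^2$ norm bounded below. For Lipschitz convolution kernels the same rule is inconsistent. We also prove an asymptotic form of the observation of Dziedziul and Paluszek that suggested the rule.

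2020 *Mathematics Subject Classification*: 62G07, 62G20, 41A15, 60G70.

*Key words and phrases*: histogram, box spline, pilot bandwidth, quadratic functional, adaptive estimation, quasi-optimality.

## 1. Pilot bandwidths

A plug-in bandwidth requires an estimate of the constant $\theta$ in the squared bias, and this estimate has a bandwidth $a$ of its own. Dziedziul and Paluszek [7] built estimators $\widehat\theta(a)$ from box-spline operators and plotted them against $a$. They noticed that the good values of $a$ lie where the oscillations of the graph die down, and asked for a proof [7, Section 5]. We give one, and show that their observation leads to an optimal adaptive method.

In practice $a$ is often computed from a reference density [18]. The best rates for $\theta$ under known smoothness go back to Bickel and Ritov [3]. Efromovich and Low [8], [9] showed that unknown smoothness costs a logarithmic factor. Adaptive estimators of quadratic functionals are also given in [5], [11], [15], [16]. They use a threshold or penalty built from the noise level and a logarithm.

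Rules that look only for a stable part of a graph are older. Examples are the quasi-optimality criterion [19] and the minimum volatility method [17]. In ill-posed problems with worst-case noise, rules that ignore the noise level fail [1]. Optimality has been proved under additional conditions on the noise and the solution [14], or on average over random solutions [2].

For box-spline estimators the grid itself supplies the threshold. A change of $a$ moves the cell boundaries through the sample, so a fixed fraction of the variance behaves like independent noise along the graph. The range of this noise contains exactly the logarithmic factor that adaptation requires.

In Section 2 we prove this and find the constant. In Section 3 we obtain an oracle inequality in every dimension, for Sobolev densities that need not be bounded, compactly supported or self-similar. It gives the Efromovich–Low rate and efficiency, for smoothness up to a limit set by the kernel. These rates are the classical ones; what is new is that the shape of the graph suffices to attain them. We also show that, for smooth densities with a nonzero leading bias term, the oscillation and the error of the paired estimators of [7] have the same order. In Section 4 we show that averaging over the origin of the grid makes the rule inconsistent. Section 5 checks the assumptions for the example simulated in [7].

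Let $d,k\ge1$, and let $q\not\equiv0$ be a nonnegative homogeneous polynomial of degree $2k$ on $\mathbb R^d$. For a density $f$ in the Sobolev space $W_2^k$ put

$$\theta=\theta(f)=(2\pi)^{-d}\int q\,|\widehat f|^2,\qquad L=q(-iD),\qquad \gamma=2k+d/2,$$

where $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The asymptotic constant [7, (11)] of a box-spline operator $Q$ of polynomial order $k$ corresponds to

$$q(\omega)=(k!)^{-2}\int_{[0,1]^d}|Qw_\omega-w_\omega|^2,\qquad w_\omega(x)=(\omega\cdot x)^k.$$

By a *kernel* we mean a bounded, measurable, real symmetric function $K(x,y)$ that vanishes for large $|x-y|$ and satisfies $K(x+\alpha,y+\alpha)=K(x,y)$ for $\alpha\in\mathbb Z^d$. Put

$$A(x,\omega)=\int K(x,x+z)e^{i\omega\cdot z}dz,\qquad \bar A(\omega)=\int_{[0,1]^d}A(x,\omega)\,dx.$$

We always assume that $K$ has *order* $\nu$ for some integer $\nu\ge1$. This means that, for $|\omega|\le1$,

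$$\sup_x|A(x,\omega)-q(\omega)|\le C|\omega|^{k+\nu},\qquad |\bar A(\omega)-q(\omega)|\le C|\omega|^{2k+2\nu}.\tag{1}$$

Define

$$\bar K(z)=\int_{[0,1]^d}K(x,x+z)\,dx,\qquad \|K\|^2=\int_{[0,1]^d}\int_{\mathbb R^d}K^2,\qquad \eta=1-\frac{\|\bar K\|_2^2}{\|K\|^2}.$$

Thus $\eta\ge0$, with equality exactly when $K$ is almost everywhere a function of $y-x$.

Let $X_1,\dots,X_n$ be a sample from $f$. For the bandwidth $a=1/m$, $m\in\mathbb N$, put

$$\widehat\theta_m=\frac1P\sum_{(i,l)\in\mathcal E}K_m(X_i,X_l),\qquad K_m(x,y)=m^{2k+d}K(mx,my),\tag{2}$$

where $P=|\mathcal E|$. In the *complete design*, $\mathcal E$ consists of all pairs $i<l$. In the *paired design*, $n$ is even and $\mathcal E=\{(1,2),(3,4),\dots\}$.

**EXAMPLE 1.** Let $F$ be the tensor product B-spline of degree $j-1$; for $j=1$ it is the indicator of $[0,1)^d$. Choose a real even trigonometric polynomial $B(\omega)=\sum b_\alpha e^{i\alpha\cdot\omega}$ with $B|\widehat F|^2=q+O(|\omega|^{2k+2\nu})$, and put

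$$K(x,y)=\sum_{\alpha,\alpha'}b_{\alpha-\alpha'}F(x-\alpha)F(y-\alpha').$$

Then

$$A(x,\omega)=B(\omega)\widehat F(-\omega)\sum_\alpha F(x-\alpha)e^{-i\omega\cdot(x-\alpha)},\qquad \bar A=B|\widehat F|^2.$$

By polynomial reproduction the sum is $\widehat F(\omega)+O(|\omega|^j)$. Hence (1) holds if $\nu\le k+j$, and every order is available.

Moreover $\eta>0$. Otherwise the range of the integral operator on $L^2$ would be translation invariant. It consists of piecewise polynomials on a fixed grid, so it would consist of polynomials and would be zero. For $j=1$, Parseval's identity gives

$$1-\eta=\int_{[-\pi,\pi]^d}B^2\prod_{i=1}^d\frac{2+\cos\omega_i}{3}\,d\omega\Big/\int_{[-\pi,\pi]^d}B^2\,d\omega.\tag{3}$$

**EXAMPLE 2.** The estimators (26) and (27) of [7], with the index $n-k$ there read as $n+1-k$, have the form (2) in the paired design after renumbering the sample. Their kernel is that of $T^*T$, where $T$ acts on integrals over unit cells and agrees with $Q-I$ on polynomials of degree at most $k$. Thus $K(x,y)=b_{\lfloor x\rfloor-\lfloor y\rfloor}$ and

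$$\bar A(\omega)=\int_{[0,1]^d}|Te^{i\omega\cdot}|^2=q(\omega)+O(|\omega|^{2k+1}).$$

Since $\bar A$ is even and analytic, this is Example 1 with $j=\nu=1$.

**EXAMPLE 3.** Averaging either estimator over the origin of the grid gives the convolution kernel $\bar K(y-x)$. It is Lipschitz and has the same order, but now $\eta=0$.

We now define the rule. Fix an integer $\lambda\ge2$ and a number $c\in(0,1)$. The starting point $M$ is any power of $\lambda$ with

$$P^{1/(2\gamma)}\le M\le P^{1/(d+1)}.\tag{4}$$

Such powers exist for large $n$. For $N\in\mathcal N=\{\lambda,\lambda^2,\dots,M\}$ put

$$W_N=\mathbb N\cap[N/\lambda,N],\qquad \operatorname{osc}(N)=\max_{m\in W_N}\widehat\theta_m-\min_{m\in W_N}\widehat\theta_m.$$

Start at $N=M$, and replace $N$ by $N/\lambda$ as long as $N>\lambda$ and

$$\operatorname{osc}(N/\lambda)\le c\operatorname{osc}(N).\tag{5}$$

Call the final value $\widehat N$, and put $\widetilde\theta=\widehat\theta_{\widehat N}$.

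**REMARK.** The choice of $\widehat N$ does not depend on the origin or the scale of the vertical axis. The sample size enters the rule only through the range (4).

## 2. Asymptotic formulas for the oscillations

Let $\mathcal F(s,R)$ be the set of densities with

$$\|f\|_{W_2^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\widehat f|^2\le R^2,\qquad \|f\|_2\ge1/R.$$

Every density in $W_2^k$ belongs to some $\mathcal F(k,R)$. Unless a density is said to be fixed, the symbols $\lesssim$, $O$ and $o$ are uniform in $f\in\mathcal F(k,R)$, $n$ and $M$. They may depend on $q,K,\lambda,c,R$ and other fixed parameters. We write $\|\cdot\|_{(r)}$ for the $L^r$ norm of a random variable.

For $N\in\mathcal N$ put

$$\sigma_N=\frac{N^\gamma}{\sqrt P},\qquad \ell_N=\sqrt{2\log N},\qquad \tau_N=\sigma_N\ell_N,$$

$$e(N)=(2\pi)^{-d}\int\min(1,|\xi|/N)^{2\nu}|\xi|^{2k}|\widehat f(\xi)|^2d\xi.$$

The function $e$ decreases to zero. Let $f_N$ be obtained by restricting $\widehat f$ to $|\xi|\le N/\lambda$, and put

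$$\Lambda(u)=\frac2n\sum_{i=1}^n\big(u(X_i)-Eu(X_i)\big),\qquad \Lambda_N=\Lambda(Lf_N).$$

Fix $p>2$ so close to $2$ that $W_2^1\subset L^p$ and $\delta:=d/4-d/(2p)\le1/4$. Then $\|f\|_p\lesssim1$. By (4),

$$n\ge\sqrt P\ge N^{(d+1)/2}.\tag{6}$$

Call a symmetric function $H$ *$N$-local* if $|H|\le C_0N^{d/2}$ and $H(x,y)=0$ for $|x-y|>C_0/N$, where $C_0$ is fixed. Put

$$H^\circ(x,y)=H(x,y)-EH(x,X_1)-EH(X_1,y)+EH(X_1,X_2),$$

$$Z(H)=P^{-1/2}\sum_{(i,l)\in\mathcal E}H^\circ(X_i,X_l).$$

For $m\in W_N$ the function $N^{-\gamma}K_m$ is $N$-local. We write $Z_m=Z(N^{-\gamma}K_m)$ and $\theta_m=E\widehat\theta_m$.

The first lemma isolates the term $Z_m$. Its treatment of the bias follows the Fourier analysis of shift-invariant approximation; compare [4].

**LEMMA 2.1.** *For $m\in W_N$,*

$$\widehat\theta_m-\theta-\Lambda_N=\sigma_NZ_m+(\theta_m-\theta)+\rho_m,\tag{7}$$

*where, for each $r\ge2$,*

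$$|\theta_m-\theta|\lesssim e(N),\qquad \Big\|\max_{m\in W_N}|\rho_m|\Big\|_{(r)}\lesssim N^{-\delta/2}(e(N)+\sigma_N).\tag{8}$$

*Moreover,*

$$\|\Lambda_N-\Lambda_{N/\lambda}\|_{(r)}\lesssim N^{-\delta}(e(N)+\sigma_N),\qquad \|\Lambda_N\|_{(r)}\lesssim N^{-\delta}(1+\sigma_N).\tag{9}$$

*If $f\in W_2^{k+\nu}$ is fixed and $q_1$ is the Taylor term of $\bar A$ of degree $2k+2\nu$, then*

$$m^{2\nu}(\theta_m-\theta)\to\mu(f):=(2\pi)^{-d}\int q_1|\widehat f|^2\quad\text{as }m\to\infty.\tag{10}$$

*Proof.* Write $K_m$ also for the integral operator. Its norm is $O(N^{2k})$ on $L^2$ and $O(N^{2k+d/2})$ from $L^2$ to $L^\infty$. Put $g=f-f_N$, so that $N^{2k}\|g\|_2^2+\theta(g)\lesssim e(N)$. The function $w=K_mf_N-Lf_N$ equals

$$w(x)=(2\pi)^{-d}\int m^{2k}\big(A(mx,\xi/m)-q(\xi/m)\big)\widehat{f_N}(\xi)e^{i\xi\cdot x}d\xi.$$

Here $|\xi|\le m$. Write $x=(t+\alpha)/m$ with $t\in[0,1)^d$, apply Parseval's identity in $\alpha$, and integrate in $t$. This gives

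$$\|w\|_2^2=(2\pi)^{-d}\int\!\!\int_{[0,1]^d}m^{4k}|A(t,\xi/m)-q(\xi/m)|^2|\widehat{f_N}(\xi)|^2dt\,d\xi,$$

$$\langle w,f_N\rangle=(2\pi)^{-d}\int m^{2k}(\bar A-q)(\xi/m)|\widehat{f_N}(\xi)|^2d\xi.$$

By (1) these are $O(N^{2k}e(N))$ and $O(e(N))$ respectively. The Cauchy–Schwarz inequality also gives $\|w\|_\infty^2\lesssim N^{2k+d}e(N)$. Since $K_m$ is symmetric and $\langle Lf_N,g\rangle=0$,

$$\theta_m-\theta=\langle w,f_N\rangle+2\langle w,g\rangle+\langle K_mg,g\rangle-\theta(g).$$

Each term is $O(e(N))$. If $f\in W_2^{k+\nu}$, then $N^{2k}\|g\|_2^2+\theta(g)=o(N^{-2\nu})$. The last three terms are then $o(N^{-2\nu})$, and dominated convergence in the first gives (10).

Hoeffding's decomposition gives (7) in both designs, with $\rho_m=\Lambda(w+K_mg)$. Suppose that a function $u$ satisfies

$$\|u\|_2^2\lesssim N^{2k}S,\qquad \|u\|_\infty^2\lesssim N^{2k+d}S.$$

By Hölder's inequality,

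$$\int fu^2\le\|f\|_p\|u\|_\infty^{2/p}\|u\|_2^{2-2/p}\lesssim N^{\gamma-2\delta}S.\tag{11}$$

Bernstein's inequality and (6) now give

$$\|\Lambda(u)\|_{(r)}\lesssim\Big(\frac{SN^\gamma}{n}\Big)^{1/2}\Big(N^{-\delta}+\frac{N^{d/4}}{\sqrt n}\Big)\lesssim N^{-\delta}(S+\sigma_N).$$

This applies with $S=e(N)$ to $w+K_mg$ and to $L(f_N-f_{N/\lambda})$, and with $S=1$ to $Lf_N$. Taking a maximum over $W_N$ costs a factor $N^{1/r}$, and we may assume $r\ge2/\delta$. ∎

We need a lower bound on the oscillation whose failure probability is smaller than any power of $N$. An ordinary normal approximation is too weak for this. We combine the martingale representation of Hall [12] with the smooth maximum used in [6], and keep the errors in multiplicative form.

We shall use the following consequence of the exponential inequality in [10, Section 3]. If $G$ is bounded, symmetric and centred in each variable, then for $i\le n$,

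$$\Big\|\sum_{l\ne l'\le i}G(X_l,X_{l'})\Big\|_{(r)}\le C_r\Big(n\|G(X_1,X_2)\|_{(2)}+\sqrt n\sup_x\|G(x,X_1)\|_{(2)}+\|G\|_\infty\Big).\tag{12}$$

**LEMMA 2.2.** *Let $H_1,\dots,H_J$ be $N$-local, with $J\le N$. Let $Y$ be a centred Gaussian vector with the same covariance matrix $\Sigma$ as $(Z(H_j))_j$. For every fixed $\kappa>0$, all $0\le u\le\log N$ and all real $t$,*

$$\Pr\big(\max_jZ(H_j)\le t\big)\le2e^{u(t+1)}Ee^{-u\max_jY_j}+O(N^{-\kappa}).$$

*Proof.* We may assume that $N$ is large. By Hölder's inequality, a set of diameter $O(1/N)$ has probability $O(N^{-d/2-2\delta})$. The density of $X_1-X_2$ is at most $\|f\|_2^2$. Hence every $N$-local $H$ satisfies

$$\begin{gathered}\|H^\circ-H\|_\infty+\sup_xE|H^\circ(x,X_1)|\lesssim N^{-2\delta},\\ \sup_xEH^\circ(x,X_1)^2\lesssim N^{d/2},\qquad EH^\circ(X_1,X_2)^2\lesssim1.\end{gathered}\tag{13}$$

Let $\mathcal A_i=\sigma(X_1,\dots,X_i)$. The vector $(Z(H_j))_j$ is the sum of the martingale differences

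$$D_i=\Big(P^{-1/2}\sum_{l:\,(l,i)\in\mathcal E}H_j^\circ(X_l,X_i)\Big)_j.$$

The covariance matrix of $D_i$ is $\Delta_i\Sigma$, where $\sum_i\Delta_i=1$ and $0\le\Delta_i\le2/n$. Let $\Gamma_i$ be its conditional covariance matrix given $\mathcal A_{i-1}$, and let $g_i$ be the largest absolute entry of $\Gamma_i-\Delta_i\Sigma$. We claim that there are decreasing events $\Omega_i\in\mathcal A_i$ such that, for all $\kappa$ and $r$,

$$\|D_i\|_\infty\lesssim N^{-\delta}\ \text{on }\Omega_{i-1},\qquad \Pr(\Omega_n^c)\lesssim N^{-\kappa},\qquad \Big\|\sum_ig_i\Big\|_{(r)}\lesssim N^{-\delta/2}.\tag{14}$$

In the paired design $g_i=0$ and $\|D_i\|_\infty\lesssim N^{-1/2}$ everywhere. So consider the complete design.

Partition $\mathbb R^d$ into cubes of side $1/N$, and put $b=nN^{-d/2-\delta}\ge N^{1/4}$. Let $\Omega_i$ be the event that no cube contains more than $b$ of the first $i$ observations. The first bound in (14) follows from (13). The cube probabilities $\pi_\alpha$ satisfy $3n\pi_\alpha/b\le1/2$. Therefore

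$$\Pr(\Omega_n^c)\le\sum_\alpha(3n\pi_\alpha/b)^b\le(3n/b)\,2^{1-b},$$

which gives the second bound.

An entry of $\Gamma_i$ has the form $P^{-1}\sum_{l,l'<i}G(X_l,X_{l'})$, where $G$ is the symmetrization of $EH_j^\circ(x,X_1)H_{j'}^\circ(y,X_1)$. By (13) and Schur's test, the operator with kernel $H_j^\circ$ on $L^2(f\,dx)$ has norm $O(N^{-2\delta})$. Thus

$$\|G(X_1,X_2)\|_{(2)}\lesssim N^{-2\delta},\quad \sup_x\|G(x,X_1)\|_{(2)}\lesssim N^{d/4},\quad \|G\|_\infty\lesssim N^{d/2},$$

and $E|G(X_1,X_1)|\lesssim1$. Apply (12) to the terms with $l\ne l'$ and Bernstein's inequality to those with $l=l'$. The centred entry has $L^r$ norm

$$\lesssim P^{-1}\big(nN^{-2\delta}+\sqrt n\,N^{d/4}+N^{d/2}\big)\lesssim N^{-\delta}/n.$$

Take the maximum over at most $N^2$ entries with $r$ large, and sum over $i$. This proves (14).

Put $\beta=\log N$ and $\Phi(x)=(\sum_je^{\beta x_j})^{-u/\beta}$. Then

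$$e^{-u(\max_jx_j+1)}\le\Phi(x)\le e^{-u\max_jx_j}.\tag{15}$$

With $w_j=e^{\beta x_j}/\sum_{j'}e^{\beta x_{j'}}$ we have

$$\partial_j\Phi=-u\Phi w_j,\qquad \partial_{j'}w_j=\beta w_j(\mathbf 1_{j=j'}-w_{j'}).$$

Hence $\sum|\partial_{jj'}\Phi|\lesssim\beta^2\Phi$. Also $|\partial_{jj'j''}\Phi|$ is at most

$$U_{jj'j''}=C\beta^3\Phi w_j\big(\mathbf 1_{j=j'=j''}+w_{j''}\mathbf 1_{j=j'}+w_{j'}\mathbf 1_{j''\in\{j,j'\}}+w_{j'}w_{j''}\big).$$

These majorants satisfy $\sum U_{jj'j''}\lesssim\beta^3\Phi$ and $U_{jj'j''}(x+y)\le e^{7\beta\|y\|_\infty}U_{jj'j''}(x)$. All these properties pass, by averaging, to

$$\Phi_i(x)=E\Phi\big(x+(\Delta_{i+1}+\dots+\Delta_n)^{1/2}Y\big).$$

Expand $\Phi_{i-1}(x)=E\Phi_i(x+\sqrt{\Delta_i}\,Y)$ by Taylor's formula. Since $\Delta_i\le2/N$, the variable $\exp(7\beta\sqrt{\Delta_i}\|Y\|_\infty)$ has bounded second moment. We get

$$\Phi_{i-1}=\Phi_i+\tfrac12\Delta_i\langle\nabla^2\Phi_i,\Sigma\rangle+O(\beta^3\Delta_i^{3/2}\Phi_i).$$

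In particular $\Phi_i\le2\Phi_{i-1}$.

Expand $E(\Phi_i(x+D_i)\mid\mathcal A_{i-1})$ in the same way. The linear term vanishes, and the quadratic term has $\Gamma_i$ in place of $\Delta_i\Sigma$. On $\Omega_{i-1}$, each conditional absolute moment of a product of three coordinates of $D_i$ is $O(N^{-\delta}(\Delta_i+g_i))$. Thus, with $S_i=D_1+\dots+D_i$, we have on $\Omega_{i-1}$

$$E\big(\Phi_i(S_i)\mid\mathcal A_{i-1}\big)\le e^{\varepsilon_i}\Phi_{i-1}(S_{i-1}),\qquad \varepsilon_i=C\beta^3(g_i+N^{-\delta}\Delta_i).$$

The $\varepsilon_i$ are predictable, so $\mathbf 1_{\Omega_{i-1}}\Phi_i(S_i)e^{-\varepsilon_1-\dots-\varepsilon_i}$ is a supermartingale starting from $E\Phi(Y)$. By (14), the event $\Omega=\Omega_n\cap\{\sum\varepsilon_i\le\log2\}$ has probability $1-O(N^{-\kappa})$. We have $E\Phi(S_n)\mathbf 1_\Omega\le2E\Phi(Y)$. Markov's inequality and (15) finish the proof. ∎

Suppose that $\operatorname{Var}Z(H)\le w^2$, with $w$ bounded away from zero. Apply the lemma to $\pm H$ with $J=1$ and $u=x\ell_N/w$. For $x$ in a bounded subset of $(0,\infty)$ we obtain

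$$\Pr(|Z(H)|>xw\ell_N)\le N^{-x^2+o(1)}.\tag{16}$$

Now write $K(x,y)=\bar K(y-x)+K^\sharp(x,y)$, and accordingly $Z_m=\bar Z_m+Z_m^\sharp$. Note that $\|K^\sharp\|^2=\eta\|K\|^2$. Put $v=\|K\|\,\|f\|_2$.

**LEMMA 2.3.** *Let $m,m'\in W_N$ and $N\to\infty$.*

(a) *$\operatorname{Var}Z_m=(m/N)^{2\gamma}v^2+o(1)$ and $\operatorname{Var}Z_m^\sharp=(m/N)^{2\gamma}\eta v^2+o(1)$.*

(b) *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $m$, at most $C_\varepsilon$ values of $m'$ satisfy $|\operatorname{Cov}(Z_m^\sharp,Z_{m'}^\sharp)|>\varepsilon$.*

(c) *$\operatorname{Var}(\bar Z_m-\bar Z_{m'})$ tends to zero uniformly as $|m-m'|/N\to0$.*

*Proof.* Put $t=m/N$ and $t'=m'/N$. By (13) we may omit the centring when computing covariances, at a cost $o(1)$. Substitute $y=x+z/N$ and use $\|f(\cdot+z/N)-f\|_2\lesssim|z|/N$. This gives

$$\operatorname{Cov}(Z_m,Z_{m'})=(tt')^{2k+d}\iint K(mx,mx+tz)K(m'x,m'x+t'z)f(x)^2dx\,dz+o(1).\tag{17}$$

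The same formula holds for $K^\sharp$. For a bounded $\mathbb Z^d$-periodic function $\varphi$, averaging over translations by $[0,1/m]^d$ gives

$$\Big|\int\varphi(mx)f(x)^2dx-\|f\|_2^2\int_{[0,1]^d}\varphi\Big|\lesssim\frac{\|\varphi\|_\infty\|\nabla(f^2)\|_1}{m}\lesssim\frac{\|\varphi\|_\infty}{m}.\tag{18}$$

This proves (a).

The function $K^\sharp(x,x+z)$ is periodic in $x$ with mean zero. Approximate it in $L^2([0,1]^d\times\mathbb R^d)$ by a partial Fourier sum

$$\sum_{0<|\alpha|\le J}c_\alpha(z)e^{2\pi i\alpha\cdot x}.$$

The $c_\alpha$ are bounded and compactly supported. For $J=J(\varepsilon)$ large, (18) and the Cauchy–Schwarz inequality show that this changes the right side of (17) by at most $\varepsilon/2+o(1)$. There remains a finite sum of terms bounded by

$$C\big|\widehat{f^2}\big(2\pi(m\alpha+m'\alpha')\big)\big|\lesssim(1+|m\alpha+m'\alpha'|)^{-1}.$$

So for large $N$ the covariance can exceed $\varepsilon$ in modulus only if $|m\alpha+m'\alpha'|\le C(\varepsilon)$ for one of finitely many pairs $\alpha,\alpha'$. Since $\alpha'\ne0$, this proves (b).

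The variance in (c) is at most $\|f\|_2^2\,\|t^{2k+d}\bar K(t\,\cdot)-t'^{\,2k+d}\bar K(t'\cdot)\|_2^2$, and dilation is continuous in $L^2$. ∎

**THEOREM 2.1.** *Let $\eta>0$. Fix $\varepsilon,\kappa,x>0$, $r\ge2$ and $0<\zeta\le1/2$. In either design, the following statements hold for $N\in\mathcal N$, uniformly over $\mathcal F(k,R)$.*

(a) *With probability $1-O(N^{-\kappa})$, the oscillation of $Z_m$ over the integers in $[(1-\zeta)N,N]$ is at least $(2\sqrt\eta\,v-\varepsilon)\ell_N$.*

(b) *$\Pr(\max_{W_N}|Z_m|>xv\ell_N)\le N^{1-x^2+o(1)}$, and $\|\max_{W_N}|Z_m|\|_{(r)}\lesssim\ell_N$.*

(c) *$\Pr(\max_{W_N}|Z_m|>(\sqrt\eta\,v+\varepsilon)\ell_N)\lesssim N^{-\delta'}$ for some $\delta'>0$.*

*In particular, if $N\to\infty$ and $e(N)=o(\tau_N)$, then*

$$\operatorname{osc}(N)=\big(2\sqrt\eta\,\|K\|\,\|f\|_2+o_{\Pr}(1)\big)\,N^{\gamma}\sqrt{\frac{2\log N}{P}}.\tag{19}$$

*Proof.* (a) We may assume that $\kappa\ge2$ and that $\zeta$ is as small as we wish. Let $b>0$ be small. By Lemma 2.3, a greedy selection gives $J\gtrsim N$ integers in $[(1-\zeta)N,N]$ for which the $Z_m^\sharp$ have pairwise correlations at most $b$. Normalize these variables to have variance one, and let $Y$ be the corresponding Gaussian vector.

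By Slepian's inequality, $\max Y_j$ is stochastically larger than

$$\sqrt b\,\xi_0+\sqrt{1-b}\max_{1\le j\le J}\xi_j,$$

where the $\xi_j$ are independent standard normal variables. For large $N$,

$$\Pr\big(\max_{1\le j\le J}\xi_j\le(1-b)\ell_N\big)\le\exp(-N^b).$$

Take $u=\ell_N/\sqrt b$. Using the Cauchy–Schwarz inequality on this exceptional event, we get

$$Ee^{-u\max Y_j}\le2\exp\big(bu^2/2-u(1-2b)\ell_N\big).$$

Apply Lemma 2.2 with $t=(1-2b-\kappa\sqrt b)\ell_N$. The maximum of the normalized variables exceeds $t$ except with probability $N^{1-2\kappa+o(1)}+O(N^{-\kappa})$. The same holds for their negatives. For small $b$ and $\zeta$, the oscillation of $Z_m^\sharp$ is therefore at least $(2\sqrt\eta\,v-\varepsilon/2)\ell_N$ with probability $1-O(N^{-\kappa})$.

By Lemma 2.3(c), (16) and a union bound, if $\zeta$ is small enough then $|\bar Z_m-\bar Z_N|\le\varepsilon\ell_N/4$ throughout the interval, with probability $1-O(N^{-\kappa})$. This proves (a).

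(b) The tail bound follows from (16) and Lemma 2.3(a). By (12) and (13), or by Bernstein's inequality in the paired design, $\|Z_m\|_{(2r)}\lesssim1$. Thus $\|\max|Z_m|\|_{(2r)}\lesssim N$. The tail bound with large $x$ and the Cauchy–Schwarz inequality give the moment bound.

(c) By (16), $\max|Z_m^\sharp|\le(\sqrt\eta\,v+\varepsilon/2)\ell_N$ except with polynomially small probability. Choose a net in $W_N$ of mesh $\zeta N$ and bounded size. Apply (16) to $\bar Z_m$ at the points of the net, and to its differences from the nearest net point. For small $\zeta$, Lemma 2.3(c) gives $\max|\bar Z_m|\le\varepsilon\ell_N/2$ except with polynomially small probability.

Finally, $\Lambda_N$ is constant on $W_N$. So (19) follows from (a), (c), (7) and (8). ∎

## 3. Choice of the pilot bandwidth: box-spline kernels

We shall use the condition

$$c^2\lambda^{2\gamma}\eta>2\gamma+1.\tag{20}$$

It does not involve $f$ or $n$. Whenever $\eta>0$, it holds for all sufficiently large $\lambda$. Put

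$$\mathcal R(N)=e(N)+\tau_N.$$

**THEOREM 3.1.** *Let $\eta>0$, and consider either design.*

(a) *If (20) holds, then for all $f\in\mathcal F(k,R)$ and all $N\in\mathcal N$,*

$$E(\widetilde\theta-\theta-\Lambda_N)^2\le C\,\mathcal R(N)^2.$$

*Consequently,*

$$E(\widetilde\theta-\theta)^2\le C\min_{N\in\mathcal N}\Big\{e(N)^2+\frac{N^{4k+d}\log N}{P}+\frac{\operatorname{Var}Lf_N(X_1)}{n}\Big\}.\tag{21}$$

*The constant depends only on $q,K,\nu,\lambda,c,R$.*

(b) *If only $c\lambda^\gamma>1$, then $(\widetilde\theta-\theta-\Lambda_N)/\mathcal R(N)$ is bounded in probability, uniformly in $f\in\mathcal F(k,R)$, $n$ and $N\in\mathcal N$.*

*Proof.* Put $V_N=\max_{m\in W_N}|\widehat\theta_m-\theta-\Lambda_N|$. By Lemma 2.1 and Theorem 2.1(b), and by summing (9), we have for $N,N'\in\mathcal N$

$$\|V_N\|_{(r)}\lesssim\mathcal R(N),\qquad \|\Lambda_N-\Lambda_{N'}\|_{(r)}\lesssim\mathcal R(N)+\mathcal R(N').\tag{22}$$

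Fix a small $\varepsilon>0$. Let $N_*$ be the least $N\in\mathcal N$ with $e(N)\le\varepsilon\tau_N$, or $M$ if there is none. Then

$$\mathcal R(N_*)\lesssim\min_{N\in\mathcal N}\mathcal R(N).\tag{23}$$

Indeed, if there is none, then $\mathcal R(M)\lesssim e(M)\le e(N)$. Otherwise $\mathcal R(N_*)\lesssim\tau_{N_*}$. For $N\ge N_*$ we have $\tau_{N_*}\le\tau_N$, and for $N<N_*$ we have $e(N)>\varepsilon\tau_{N_*/\lambda}\gtrsim\tau_{N_*}$.

We first show that stopping late does no harm. Both $N$ and $N/\lambda$ belong to $W_N$. So if $\widehat N\le N'$ for some $N'\in\mathcal N$, then (5) gives

$$|\widetilde\theta-\widehat\theta_{N'}|\le\sum_{N\in\mathcal N,\ \widehat N<N\le N'}\operatorname{osc}(N)\le\frac{\operatorname{osc}(N')}{1-c}.$$

Since $\operatorname{osc}(N')\le2V_{N'}$, it follows that

$$|\widetilde\theta-\theta-\Lambda_{N'}|\lesssim V_{N'}\quad\text{on }\{\widehat N\le N'\}.\tag{24}$$

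We next show that stopping early is unlikely. Let $N>N_*$, so that $e(N)\le e(N/\lambda)\le\varepsilon\tau_N$. We may assume that $N$ is large, since the probability bounds below are trivial for bounded $N$.

By (8), the last two terms of (7) are at most $C\varepsilon\tau_N$ on both $W_N$ and $W_{N/\lambda}$, except with probability $O(N^{-\kappa})$. Here $\kappa$ is arbitrary and $C$ does not depend on $\varepsilon$. With Theorem 2.1(a), we obtain outside an event of probability $O(N^{-\kappa})$

$$\operatorname{osc}(N)\ge(2\sqrt\eta\,v-C\varepsilon)\tau_N,\qquad \operatorname{osc}(N/\lambda)\le2\lambda^{-\gamma}\sigma_N\max_{W_{N/\lambda}}|Z_m'|+C\varepsilon\tau_N,$$

where $Z'_m$ denotes $Z_m$ for the window $W_{N/\lambda}$. If $\widehat N=N$, then (5) fails at $N$, and so

$$\max_{W_{N/\lambda}}|Z_m'|\ge(c\lambda^\gamma\sqrt\eta-C'\varepsilon)\,v\,\ell_{N/\lambda}.$$

Choose $\varepsilon$ small. By Theorem 2.1(b) and (c), there is $\delta'>0$ such that, for $N>N_*$,

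$$\Pr(\widehat N=N)\lesssim\begin{cases}N^{-2\gamma-\delta'}&\text{under (20)},\\ N^{-\delta'}&\text{if }c\lambda^\gamma>1.\end{cases}\tag{25}$$

Assume (20). On $\{\widehat N=N\}$ with $N>N_*$, the variable $|\widetilde\theta-\theta-\Lambda_{N_*}|$ is at most $V_N+|\Lambda_N-\Lambda_{N_*}|$. By (22), this bound has $L^r$ norm $O(\tau_N)$. Hölder's inequality with large $r$ gives

$$E(\widetilde\theta-\theta-\Lambda_{N_*})^2\mathbf 1_{\widehat N>N_*}\lesssim\sum_{N\in\mathcal N}\frac{N^{2\gamma}\log N}{P}\,N^{-(2\gamma+\delta')(1-2/r)}\lesssim\frac1P\lesssim\mathcal R(N_*)^2.$$

Together with (24) for $N'=N_*$, this proves the first assertion of (a) for $N=N_*$. By (22) and (23) it holds for every $N$. Inequality (21) follows because $E\Lambda_N^2=4n^{-1}\operatorname{Var}Lf_N(X_1)$.

For (b), take $N'=\min(\lambda^jN_*,M)$. By (25), $\Pr(\widehat N>N')\lesssim\lambda^{-j\delta'}$. Also $\mathcal R(N')\le C_j\mathcal R(N_*)$. Now use (22)–(24) with $j$ large. ∎

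**REMARK.** Let $n\to\infty$ with $N$ fixed, and then let $N\to\infty$. Under either condition of the theorem, $\widetilde\theta\to\theta$ in probability for every density in $W_2^k$. The bandwidth minimizing AMISE is a known multiple of $(n\theta)^{-1/(2k+d)}$. So it is estimated with relative error tending to zero, without a reference density.

The next theorem gives the rates. Part (c) is the lower bound of Efromovich and Low [8], [9]; we include the short proof for our setting.

**THEOREM 3.2.** *Consider the complete design and assume (20). Let $k<s\le k+\nu$, and put*

$$\psi_n=\big(\sqrt{\log n}/n\big)^{4(s-k)/(4s+d)}.$$

(a) *If $s\le2k+d/4$, then $\sup_{\mathcal F(s,R)}E(\widetilde\theta-\theta)^2\lesssim\psi_n^2$.*

(b) *If $s>2k+d/4$, then*

$$\sup_{\mathcal F(s,R)}\big|nE(\widetilde\theta-\theta)^2-4\operatorname{Var}Lf(X_1)\big|\to0.$$

*For each such $f$, $\sqrt n(\widetilde\theta-\theta)$ is asymptotically centred normal with the efficient variance $4\operatorname{Var}Lf(X_1)$.*

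(c) *Let $s<2k+d/4$. Let $f_0\in C_c^\infty$ be a density that is constant and positive on some cube, with $\|f_0\|_{W_2^s}<R$ and $\|f_0\|_2\ge1/R$. Every estimator with mean square error $O(1/n)$ at $f_0$ has maximal mean square error $\gtrsim\psi_n^2$ over $\mathcal F(s,R)$.*

*Proof.* On $\mathcal F(s,R)$ we have $e(N)\le R^2N^{-2(s-k)}$. By (4), for large $n$ there is $N\in\mathcal N$ of order $(n^2/\log n)^{1/(4s+d)}$. For this value $\mathcal R(N)\lesssim\psi_n$. By (11), for every power $N'$ of $\lambda$,

$$\|L(f_{N'}-f_{N'/\lambda})(X_1)\|_{(2)}\lesssim(N')^{2k+d/4-s-\delta}.\tag{26}$$

Also $Lf_\lambda$ is uniformly bounded.

In case (a), summing (26) gives

$$\|\Lambda_N\|_{(2)}\lesssim n^{-1/2}N^{2k+d/4-s}=\big(N^{-2(s-k)}N^\gamma/n\big)^{1/2}\lesssim\psi_n.$$

Theorem 3.1 now proves (a).

In case (b), (26) shows that $Lf_N\to Lf$ in $L^2(f\,dx)$ uniformly, and that $\operatorname{Var}Lf(X_1)$ is bounded. Moreover $\psi_n=o(n^{-1/2})$. Hence $\|\widetilde\theta-\theta-\Lambda(Lf)\|_{(2)}=o(n^{-1/2})$ uniformly, which proves (b).

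For (c), take $0\ne\varphi\in C_c^\infty((0,1)^d)$ with integral zero. With $N$ as above, put

$$f_\epsilon(x)=f_0(x)+bN^{-s}\sum_\alpha\epsilon_\alpha\varphi(Nx-\alpha),\qquad \epsilon_\alpha=\pm1.$$

The sum runs over the cells of side $1/N$ contained in the given cube. The perturbation has $W_2^s$ norm $O(b)$, by interpolation between integer orders. So $f_\epsilon\in\mathcal F(s,R)$ for small $b$ and large $n$. Since $L$ is local and $Lf_0=0$ inside the cube, the difference $\Delta=\theta(f_\epsilon)-\theta(f_0)$ does not depend on $\epsilon$, and $\Delta\asymp b^2\psi_n$.

Mix the laws of the sample over independent uniform signs. Under $f_0$, the likelihood ratio of the mixture has second moment

$$E\Big(1+Cb^2N^{-2s-d}\sum_\alpha\epsilon_\alpha\epsilon'_\alpha\Big)^n\le\exp(C'b^4n^2N^{-4s-d})\le n^{C''b^4}.$$

By the Cauchy–Schwarz inequality, the mean of the estimator under the mixture differs from $\theta(f_0)$ by $O(n^{(C''b^4-1)/2})$. For small $b$ this is $o(\Delta)$, because $4(s-k)/(4s+d)<1/2$. The average mean square error over the $f_\epsilon$ is therefore at least $\Delta^2/4$ for large $n$. ∎

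We return to the question of [7]. The next theorem shows that the oscillation measures the error in all windows at once, apart from the coarsest ones.

**THEOREM 3.3.** *Consider the paired design with $\eta>0$. Fix a density $f\in W_2^{k+\nu}$ with $\mu(f)\ne0$, and put*

$$\operatorname{err}(N)=\max_{m\in W_N}|\widehat\theta_m-\theta|.$$

*There is $C$ such that, for every $N_0$, with probability at least $1-C/N_0$,*

$$C^{-1}(N^{-2\nu}+\tau_N)\le\operatorname{osc}(N)\le2\operatorname{err}(N)\le C(N^{-2\nu}+\tau_N)\tag{27}$$

*for all $N\in\mathcal N$ with $N\ge N_0$.*

*Let $N^\circ=(n/\log n)^{1/(2\gamma+4\nu)}$. Suppose that $c\lambda^\gamma>1$ and that $N_0\to\infty$ with $N_0\le N^\circ$. Then, with probability tending to one, $\widehat N$ and the minimizers of $\operatorname{osc}$ and $\operatorname{err}$ over $N\ge N_0$ all lie within a constant factor of $N^\circ$.*

*Proof.* Since $\mathcal N$ is geometric, it suffices to prove (27) for each large $N$ with probability $1-O(1/N)$.

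We have $e(N)\asymp N^{-2\nu}$. Since $\|Lf_N\|_\infty\lesssim N^{k+d/2}$ and $P=n/2$, we also have $\|\Lambda_N\|_{(r)}\lesssim N^{-k}\sigma_N$. By Lemma 2.1 and Theorem 2.1(b), with probability $1-O(1/N)$ and uniformly on $W_N$,

$$\widehat\theta_m-\theta=\mu(f)m^{-2\nu}+\sigma_NZ_m+o(N^{-2\nu}+\tau_N),\qquad |\sigma_NZ_m|\le C_1\tau_N.$$

This gives the last inequality in (27). The middle one is trivial.

Put $b=|\mu(f)|N^{-2\nu}$. Comparing the endpoints of $W_N$ gives $\operatorname{osc}(N)\ge b-3C_1\tau_N$. This proves the first inequality when $b\ge6C_1\tau_N$. Otherwise apply Theorem 2.1(a) on $[(1-\zeta)N,N]$, where $\mu(f)m^{-2\nu}$ varies by $O(\zeta b)$. For a small fixed $\zeta$ we get $\operatorname{osc}(N)\ge\sqrt\eta\,v\tau_N$ with probability $1-O(1/N)$. This proves (27), and the assertion about the two minimizers follows.

The value $N_*$ in the proof of Theorem 3.1 is of order $N^\circ$. By (25), $\Pr(\widehat N>N_*)\to0$. If $\widehat N\le\lambda^{-j}N_*$, then $\operatorname{osc}(\lambda^{-j}N_*)\le c^j\operatorname{osc}(N_*)$. For a large fixed $j$ this contradicts (27) in these two windows, where it holds with probability tending to one. ∎

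## 4. Choice of the pilot bandwidth: convolution kernels

Averaging over the origin, as in Example 3, preserves the order of the kernel and multiplies the asymptotic variance of $Z_m$ by $1-\eta$. Nevertheless the rule fails for the averaged estimator.

**THEOREM 4.1.** *Let $K(x,y)=\bar K(y-x)$ be a Lipschitz kernel satisfying (1). Fix a density $f\in W_2^k$, any $\lambda\ge2$ and $c\in(0,1)$, and either design. Let $M$ satisfy (4). Then $M/\widehat N$ is bounded in probability, and*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr(|\widetilde\theta-\theta|\le\varepsilon)=0.$$

*Proof.* Fix $J$. For $t\in[\lambda^{-J},1]$ put $G_n(t)=Z(M^{-\gamma}K_{tM})$; these kernels are $M$-local. By (4), $\sigma_M\ge1$. Since $e(N)\to0$, Lemma 2.1 gives

$$\max_{\lambda^{-J}M\le m\le M}\big|(\widehat\theta_m-\theta)/\sigma_M-G_n(m/M)\big|\to0\quad\text{in probability}.$$

By (14), the conditional Lindeberg condition holds and the conditional covariances are asymptotically deterministic. Their limits are given by (17). The martingale central limit theorem [13, Corollary 3.1] shows that the finite-dimensional distributions of $G_n$ converge to those of

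$$G(t)=\|f\|_2\int t^{2k+d}\bar K(tz)\,dW(z),$$

where $W$ is white noise. Since $\bar K$ is Lipschitz, $E(G_n(t)-G_n(t'))^2\lesssim|t-t'|^2$. By Kolmogorov's criterion the convergence holds in $C[\lambda^{-J},1]$.

For $j\in\mathbb Z$, let $O_j(G)$ be the oscillation of $G$ on $[\lambda^{-j-1},\lambda^{-j}]$. The Gaussian process $t^{-\gamma}G(t)$ is stationary in $\log t$. Its covariance is $O((t/t')^{d/2})$ for $t\le t'$, so it is mixing. Hence the indicators of the events

$$O_{j+1}(G)>c\,O_j(G)\tag{28}$$

form a stationary ergodic sequence.

These events have positive probability. To see this, consider the Cameron–Martin function

$$g(t)=\int t^{2k+d}\bar K(tz)e^{-|z|^2}dz.$$

It tends to zero as $t\to0$. By (1) and Plancherel's identity, it has a finite positive limit as $t\to\infty$. So the numbers $O_j(g)$ are not all zero, and they tend to zero as $j\to-\infty$. Therefore $O_{j+1}(g)>O_j(g)$ for some $j$. On every compact interval $g$ belongs to the support of the law of $G$, and (28) is an open condition. This proves positivity.

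By ergodicity, (28) holds almost surely for some $j\ge0$. Given $b>0$, weak convergence yields $J$ such that $\widehat N\ge\lambda^{-J}M$ with probability at least $1-b$ for large $n$. On this event,

$$|\widetilde\theta-\theta|\ge|\widetilde\theta-\theta|/\sigma_M\ge\min_{0\le j\le J}|G_n(\lambda^{-j})|-o_{\Pr}(1).$$

Each $G(\lambda^{-j})$ is a nondegenerate normal variable. Let $n\to\infty$, then $\varepsilon\to0$, and then $b\to0$. ∎

## 5. The simulated example

The simulations in [7, Section 5] use the paired design with $d=k=1$ and $\theta=\frac1{12}\int(f')^2$. The kernel is $b_{\lfloor x\rfloor-\lfloor y\rfloor}$. To obtain $b$, subtract the quadratic B-spline from its projection onto step functions, apply the filter $(-\frac16,\frac43,-\frac16)$, and take autocorrelations.

Put $u=1-\cos\omega$. The autocorrelations of the B-spline are $(1,26,66,26,1)/120$, and its cell averages are $(1,4,1)/6$. Therefore

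$$B(\omega)=\Big(1+\frac u3\Big)^2\Big[1-\frac u2+\frac{u^2}{30}-\Big(1-\frac u3\Big)^2\Big]=\Big(1+\frac u3\Big)^2\Big(\frac u6-\frac{7u^2}{90}\Big).$$

It follows that

$$\bar A(\omega)=\frac{2uB(\omega)}{\omega^2}=\frac{\omega^2}{12}-\frac{\omega^4}{180}+O(\omega^6),\qquad \mu(f)=-\frac1{180}\int(f'')^2.$$

Thus $\mu(f)\ne0$ for every density in $W_2^2$, including the normal mixtures used in [7], and Theorem 3.3 applies. Apart from the coarsest windows, the windows of smallest error and of smallest oscillation are both found at

$$a\asymp(\log n/n)^{1/9},$$

and a window of smallest oscillation has, up to a constant factor, the smallest error. This proves the observation of [7] as $n\to\infty$, on the grid $a=1/m$.

To check (20), put $y=\cos\omega$. Then

$$810\,B=128-80y-96y^2+55y^3-7y^4.$$

The odd part is negative for $0<y\le1$, and $B\ge0$. Hence $\int_{-\pi}^\pi B^2\cos\omega\,d\omega<0$, and (3) gives $\eta>1/3$. Since $2\gamma=5$, condition (20) holds for

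$$\lambda=2,\qquad c=3/4.$$

The same parameters work for $B=u/6+u^2/18$, that is, for

$$b_0=\tfrac14,\qquad b_{\pm1}=-\tfrac5{36},\qquad b_{\pm2}=\tfrac1{72}.$$

Here $\bar A=\omega^2/12+O(\omega^6)$, so $\nu=2$. Again $\eta>1/3$, because $B$ is nonnegative and increasing in $u$. Use this kernel with all pairs, and double $a$ as long as the oscillation falls by at least a quarter. By Theorem 3.2, the resulting estimator has the optimal adaptive rate on $\mathcal F(s,R)$ for $1<s<9/4$ and is efficient for $s>9/4$.
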